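# Coderivatives of Metric Projections onto Isotone Projection Cones in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fréchet and Mordukhovich coderivatives of the metric projection onto an isotone projection cone in a separable Hilbert space. We obtain an exact formula for the Mordukhovich coderivative for every generating isotone projection cone, and for every isotone projection cone with compact order intervals. The formula involves a new invariant, the aperture of the cone at an extreme ray. The sign conditions known from $\mathbb R^n$ may fail along a family of extreme rays, provided that a series weighted by their apertures converges. For the remaining isotone projection cones we prove upper and lower estimates that differ by one order-boundedness condition. As applications, we characterize the cones for which the finite-dimensional formula remains valid, and we treat complementarity problems, monotone functions and fractional Sobolev spaces.

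**Key words.** metric projection, isotone projection cone, Mordukhovich coderivative, vector lattice, complementarity problem

## 1 Introduction

A complementarity problem over a cone can be written as an equation containing the projection onto that cone, so its sensitivity analysis rests on generalized derivatives of the projection. Isac and Németh [11] studied the cones whose projection preserves order in Hilbert spaces. In infinite dimensions, natural examples include the nonnegative functions and the nonnegative nonincreasing functions in $L^2$, and the cones of potentials that arise in obstacle problems.

Hien [9] recently computed the Fréchet and Mordukhovich coderivatives of the projection onto an isotone projection cone in $\mathbb R^n$. His formulas impose sign conditions along each of the $n$ generators. Descriptions in terms of faces are available for all polyhedral sets [6], so the main difficulty lies in infinite dimensions.

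There the known results concern particular cones. The positive cone of $\ell^2$ was studied in [10], and pointwise defined sets in Lebesgue spaces by Mehlitz and Wachsmuth [15]. For obstacle problems on an interval, sign conditions of finite-dimensional type survive the limiting process [12]. For $H^1_0(\Omega)$ in dimension at least two, Harder and Wachsmuth [8] used homogenization to obtain large lower estimates of the limiting normal cone. Rauls and Wachsmuth [20] described Bouligand-type derivatives of the obstacle problem by capacitary measures. These examples behave in quite different ways, and we know of no earlier formula covering them together.

The aim of this paper is to give such a formula (Theorem 3.10). To each extreme ray of the cone we attach an angle $\theta\in[0,\pi/2]$, its aperture. Membership in the Mordukhovich coderivative is described by three conditions:

- two orthogonality relations at the reference point;
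- convergence of a series with weights $\cot^2\theta$, taken over the extreme rays at which the sign conditions fail;
- boundedness of a linear functional on an order interval.

For every isotone projection cone, the three conditions together are sufficient and the first two are necessary. The third is automatic for generating cones and necessary for cones with compact order intervals. The formula is therefore exact in both classes. In $\mathbb R^n$ all apertures vanish, and we recover [9].

The idea of concentrating multipliers on sets of small capacity comes from homogenization [5, 8]. Since a general cone has no underlying Euclidean domain to perforate, we replace that construction by a separation argument and a variational principle.

Section 2 collects the tools that we quote. Section 3 develops the order structure of the cones and proves the coderivative formulas. Section 4 contains applications, and Section 5 concludes.

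## 2 Preliminaries

Throughout, $H$ is a real separable Hilbert space with closed unit ball $\mathbb B$, and $\rightharpoonup$ denotes weak convergence. The projection onto a closed convex set $A$ is $P_A$. The dual of a cone $K$ is $K^*=\{f:\langle\kappa,f\rangle\ge0\ \ \forall\kappa\in K\}$.

**Definition 2.1** (see [18]). The *Fréchet coderivative* $\widehat D^*P_K(\bar x)(y)$ consists of all $z\in H$ such that
$$\limsup_{x\to\bar x}\frac{\langle z,x-\bar x\rangle-\langle y,P_Kx-P_K\bar x\rangle}{\|x-\bar x\|}\le0 .$$
The *Mordukhovich coderivative* $D^*P_K(\bar x)(y)$ consists of all $z$ for which there are $x_k\to\bar x$, $y_k\rightharpoonup y$ and $z_k\rightharpoonup z$ with $z_k\in\widehat D^*P_K(x_k)(y_k)$.

**Definition 2.2.** A pointed closed convex cone $K$ with $K-K$ dense in $H$ is an *isotone projection cone* if $x'-x\in K$ implies $P_Kx'-P_Kx\in K$. It is *generating* if $K-K=H$. It has *compact order intervals* if $K\cap(\kappa-K)$ is norm compact for every $\kappa\in K$.

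In $\mathbb R^n$, every isotone projection cone has both of the last two properties.

**Lemma 2.3** (Moreau [19]). *Let $K$ be a closed convex cone. Every $x\in H$ has a unique decomposition $x=\mu-u$ with $\mu\in K$, $u\in K^*$ and $\langle\mu,u\rangle=0$. Moreover, $\mu=P_Kx$.*

**Lemma 2.4** (Bregman [3]). *The alternating projections onto two intersecting closed convex sets converge weakly to a point of the intersection.*

**Lemma 2.5** (Stegall; see [4, Chapter 1]). *Let $J$ be lower semicontinuous, bounded below and not identically $+\infty$ on a closed ball of a Hilbert space. Then there are continuous linear functionals $\ell$ of arbitrarily small norm such that $J+\ell$ attains its minimum on the ball.*

**Lemma 2.6** (Riesz–Kantorovich; see [1]). *In a vector lattice, $[0,g+g']=[0,g]+[0,g']$ for $g,g'\ge0$. If $\phi_1,\phi_2$ are positive linear functionals, then $g\mapsto\inf\{\phi_1(g_1)+\phi_2(g_2):g=g_1+g_2,\ g_i\ge0\}$ extends to a linear functional.*

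**Lemma 2.7** (Yosida [22]; see also [14]). *Let $E$ be an Archimedean vector lattice and $e\ge0$ a weak unit, meaning that $f\wedge e=0$ implies $f=0$. Then $E$ can be identified with a set of continuous functions $X\to[-\infty,\infty]$ on a compact Hausdorff space $X$, each finite on a dense set, so that:*

- *$e\equiv1$ and the lattice operations are pointwise;*
- *the linear operations are pointwise wherever the values are finite;*
- *the bounded elements of $E$ are uniformly dense in the real continuous functions on $X$.*

## 3 Coderivatives of the Metric Projection onto Isotone Projection Cones in Hilbert Spaces

Put $C:=K^*$. We write $f\le g$ if $g-f\in C$, and $f\preceq g$ if $g-f\in K$. Intervals $[f,g]$ and lattice operations refer to $\le$. By Lemma 2.3, $P_Kf\ge f$ for all $f$.

We begin with the counterpart of the finite-dimensional criterion $\langle u_j,u_k\rangle\le0$, $j\neq k$, for the generators of the polar cone. It is close to [11], where generating cones are shown to be latticial. Its proof uses arguments familiar from Mokobodzki's cones of potentials [17].

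**Theorem 3.1.** *A pointed closed convex cone $K$ with dense span is an isotone projection cone if and only if $(H,\le)$ is a vector lattice and*
$$\langle f^+,f^-\rangle\le0,\quad\text{equivalently}\quad \||f|\|\le\|f\|,\qquad\text{for all }f\in H.\tag{3.1}$$
*In that case $K\subset C$, and $K$ is closed under $\wedge$.*

*Proof.* **Necessity.** For $\kappa\in K$, isotonicity gives $P_K(-\kappa)\preceq0$, so $P_K(-\kappa)=0$. Thus $K\subset C$.

Next, $f\le\kappa\in K$ implies $P_Kf\le\kappa$. Indeed, put $p=P_Kf$ and $r=P_K(p-\kappa)$. Then $0\preceq r\preceq p$, so $\langle r,p-f\rangle=0$. Hence $\|r\|^2=\langle r,p-\kappa\rangle=\langle r,f-\kappa\rangle\le0$, and $p-\kappa\le r=0$.

The space $E=K-K$ is a vector lattice for $\preceq$. To see this, fix $x\in E$. Both $P_K$ and $P_{x+K}$ preserve $\preceq$ and fix every $s\in K\cap(x+K)$. The alternating projections starting from $0$ therefore stay $\preceq s$. By Lemma 2.4, their weak limit is the least upper bound of $0$ and $x$.

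For $\kappa_1,\kappa_2,\mu\in K$ define
$$q(\mu)=\min\{\langle\kappa_1,\mu_1\rangle+\langle\kappa_2,\mu_2\rangle:\ \mu=\mu_1+\mu_2,\ \mu_i\in K\}.$$
The minimum is attained because $\|\mu_i\|\le\|\mu\|$. By Lemma 2.6, $q$ extends linearly to $E$.

If $\mu\le\mu_1+\mu_2$ with all three in $K$, then $r=P_K(\mu-\mu_2)$ satisfies $r\le\mu_1$, $\mu-r\in K$ and $\mu-r\le\mu_2$. So $q$ is $\le$-monotone on $K$, and hence on $E$. This gives $q(x)\le q(P_Kx)\le\langle\kappa_1,P_Kx\rangle$ on $E$. Thus $q$ is represented by an element of $H$, and the inequality extends to all $x\in H$. Taking $x\in-C$ shows that $q\in K$. By its definition, $q=\kappa_1\wedge\kappa_2$.

For $f=\kappa_1-\kappa_2$ we obtain $f^+=\kappa_1-q$ and $f^-=\kappa_2-q$. A minimizing decomposition $\kappa_1=\mu_1+\mu_2$ satisfies $\langle\mu_1,f^+\rangle=\langle\mu_2,f^-\rangle=0$. Hence $\mu_1=P_K(\mu_1-f^+)=P_K(q-\mu_2)\preceq q$, and
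$$\langle f^+,f^-\rangle=\langle\mu_1-q,f^-\rangle\le0 .$$

For general $f$, take $f_k\in E$ with $f_k\to f$ and $|f_k|\rightharpoonup g$. Then $g\ge\pm f$ and $\|g\|\le\|f\|$. If $h\ge\pm f$, then $h+P_K(f_k-f)+P_K(f-f_k)\ge|f_k|$, so $h\ge g$. Thus $g=|f|$.

**Sufficiency.** Condition (3.1) gives $\|f^+\|^2\le\langle f,f^+\rangle$ and $\langle f,f^-\rangle\le-\|f^-\|^2$. Applying the first inequality to $f-nd$ yields
$$\langle d,(f-nd)^+\rangle\le\|f\|^2/(4n).\tag{3.2}$$
Let $x=\mu-u\preceq x'=\mu'-u'$ be Moreau decompositions, and put $d=u-u'$. Since $d^-\le u'$, we have $0\le\langle x'-x,d^-\rangle\le\langle d,d^-\rangle\le-\|d^-\|^2$. So $0\le d\le u$.

For $f\in C$ put $f_n=(f-nd)^+$. Then $f-f_n\in[0,nu]$ is orthogonal to $\mu$, and
$$\langle\mu'-\mu,f\rangle\ge\langle\mu'-\mu,f_n\rangle\ge-\langle d,f_n\rangle\ge-\|f\|^2/(4n).$$
Hence $\mu'-\mu\in K$. ∎

From now on, $K$ is an isotone projection cone. Testing against $K$ shows that
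$$(f_k)\text{ bounded},\quad |f_k-f|\le g_k\rightharpoonup0\quad\Longrightarrow\quad f_k\rightharpoonup f.\tag{3.3}$$
An *ideal* is a linear subspace that contains $[-|f|,|f|]$ whenever it contains $f$. The next facts are classical in Dirichlet spaces; see [2] for (a).

**Lemma 3.2.** *(a) The lattice operations are norm continuous.*

*(b) If $V$ is a closed ideal and $\kappa\in K$, then $P_V\kappa\in C$ and $\kappa-P_V\kappa\in K$.*

*(c) For each closed ideal $V$ there is $\kappa_V\in K\cap\mathbb B$ with $V=\{f:\langle\kappa_V,|f|\rangle=0\}$.*

*Proof.* (a) Let $f_k\to f$ and $q_k=(f^+-|f_k-f|)^+$. Then $f_k\vee q_k=f_k^+$. By (3.3), $f_k^+\rightharpoonup f^+$ and $f_k\wedge q_k\rightharpoonup f$. By (3.1) and the parallelogram law,
$$\|f_k^+\|^2+\|f_k\wedge q_k\|^2\le\|f_k\|^2+\|q_k\|^2\le\|f\|^2+\|f^+\|^2+o(1).$$
So $\limsup\|f_k^+\|\le\|f^+\|$, and $f_k^+\to f^+$.

(b) Put $d=P_V\kappa$. Then $0\le\langle\kappa,d^-\rangle=\langle d,d^-\rangle\le-\|d^-\|^2$, so $d\in C$. For $f\in C$ we have $f\wedge nd\in V$. Hence $\langle\kappa-d,f\rangle=\langle\kappa-d,(f-nd)^+\rangle\ge-\|f\|^2/(4n)$ by (3.2).

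(c) By (b), $K\cap V^\perp$ has dense span in $V^\perp$. Take $\kappa_V=\sum_{n\ge1}2^{-n}\kappa_n$, with $(\kappa_n)$ dense in $K\cap V^\perp\cap\mathbb B$. ∎

For $g\in C$, let $V(g)$ be the closure of $\bigcup_n[-ng,ng]$. By (a), it is a closed ideal, and
$$\text{each }f\in V(g)\cap C\text{ is a limit of elements of }[0,f]\text{ dominated by multiples of }g.\tag{3.4}$$

Let $e:=\kappa_{\{0\}}$, as constructed above. Then $\langle e,f\rangle>0$ for $f\in C\setminus\{0\}$. Also $V(e)=H$, because $\kappa_n\le2^ne$. By (3.4), $e$ is a weak unit, and we represent $H$ on a compact space $X$ by Lemma 2.7. For every neighborhood $U$ of a point $\xi$, there is a bounded $h\in H$ with $h(\xi)>0$ and $h<0$ off $U$.

Each $\kappa\in K$ defines a finite Radon measure on $X$. By (3.4) and monotone convergence, $\langle\kappa,f\rangle=\int f\,d\kappa$ for all $f\in H$. The measure $e$ has full support. The restriction of $\kappa$ to a Borel set is again an element of $K$, since $\int|f|\,d\kappa\le\|\kappa\|\|f\|$.

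A *generator* of $K$ is a unit vector $b$ spanning an extreme ray of $K$. Equivalently, its measure is concentrated at one point, which we denote by $\xi_b$. In particular, $b^\perp$ is a closed ideal.

**Definition 3.3.** The *aperture* of $K$ at a generator $b$ is
$$\theta(b):=\inf_{\langle b,h\rangle>0}\ \sup\{\angle(\kappa,b):\ \kappa\in K\setminus\{0\},\ \langle\kappa,h^-\rangle=0\}\in[0,\pi/2].$$

The condition $\langle\kappa,h^-\rangle=0$ says that $\kappa$ is carried by $\{h\ge0\}$. As $h$ varies, these sets form a neighborhood base at $\xi_b$.

Let $R\subset X$ be the open set of points near which the functions in $\mathbb B$ are uniformly bounded. For $\xi\in R$, evaluation at $\xi$ is an element $\delta_\xi\in K$, and it is a multiple of a generator. The map $\xi\mapsto\delta_\xi$ is injective, locally bounded and weakly continuous. Hence compact subsets of $R$ are metrizable.

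**Lemma 3.4.** *(i) We have $\theta(b)<\pi/2$ if and only if $\xi_b\in R$. In that case, for $\xi$ near $\xi_b$, the vector $d_b(\xi):=\delta_\xi/b(\xi)-b$ lies in $C\cap b^\perp$, and*
$$d_b(\xi)\rightharpoonup0\ \text{ as }\xi\to\xi_b,\qquad\limsup_{\xi\to\xi_b}\|d_b(\xi)\|=\tan\theta(b),$$
*where $\xi=\xi_b$ is allowed in the upper limit.*

*(ii) If $b\ne b'$, $\xi_k\to\xi_b\in R$ and $\xi_k'\to\xi_{b'}\in R$, then $\langle d_b(\xi_k),d_{b'}(\xi_k')\rangle\to0$.*

*Proof.* (i) Note that $b(\xi_b)=1/\langle b,e\rangle\in(0,\infty)$. If $\theta(b)<\pi/2$, there are $c$ and an open set $U\ni\xi_b$ such that $\|\kappa\|\le c\langle\kappa,b\rangle$ for all $\kappa\in K$ carried by $U$. Testing with restrictions of $e$ shows that $f\le cb$ on $U$ for all $f\in\mathbb B$. So $\xi_b\in R$.

Conversely, let $\xi_b\in R$. The vector $d_b(\xi)$ is the projection of $\delta_\xi/b(\xi)$ onto $b^\perp$. It therefore lies in $C$ by Lemma 3.2(b), and its norm is $\tan\angle(\delta_\xi,b)$. It is weakly continuous in $\xi$ and vanishes at $\xi_b$. If $\kappa$ is carried by a small neighborhood $U$ and $\langle\kappa,b\rangle=1$, then
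$$\langle\kappa-b,f\rangle=\int_U\langle d_b(\xi),f\rangle\,b(\xi)\,d\kappa(\xi).$$
Thus $\tan\angle(\kappa,b)=\|\kappa-b\|\le\sup_U\|d_b\|$. This proves the formula for $\tan\theta(b)$, and shows that it is finite.

(ii) Put $d=d_b(\xi_k)$, $\sigma=b'+d_{b'}(\xi'_k)$ and $q=\sigma-\langle\sigma,b\rangle b$. The space $V=\{b,\sigma\}^\perp$ is a closed ideal, so
$$P_V(b+d)=d-\langle d,\sigma\rangle\,q/\|q\|^2\in C .$$
Pairing with $b'$ gives $\langle d,\sigma\rangle\langle q,b'\rangle\le\|q\|^2\langle d,b'\rangle\to0$. Since $\langle d,\sigma\rangle\ge0$ and $\langle q,b'\rangle\to1-\langle b,b'\rangle^2>0$, we get $\langle d,\sigma-b'\rangle\to0$. ∎

Call $\sigma\in K$ *$\eta$-thin* if it is carried by $\{p\ge1\}$ for some $p\in K$ with $\|p\|\le\eta$.

**Lemma 3.5.** *Let $\eta>0$.*

*(i) Every open set $U\not\subset R$ carries a nonzero $\eta$-thin element.*

*(ii) If $\sigma_0$ is $\eta$-thin, $V$ is a closed ideal and $\sigma=P_V\sigma_0$, then $\langle e,\sigma\rangle\le\sqrt\eta\,\|\sigma\|$.*

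*Proof.* (i) Some $f\in\eta\mathbb B$ exceeds $1$ at a point of $U$. Put $p=P_Kf$ and restrict $e$ to $U\cap\{p>1\}$.

(ii) Put $q=e-P_Ve\in K\cap V^\perp$ and $h=P_Ve\wedge p\in V$. Then $h+q=e\wedge(p+q)\in K$. Therefore
$$\|h\|^2=\langle h+q,h\rangle\le\langle h+q,p\rangle\le\langle e,p\rangle\le\eta .$$
Since $P_Ve\le e$, we have $h=P_Ve$ on $\{p\ge1\}$. Hence $\langle e,\sigma\rangle=\langle P_Ve,\sigma_0\rangle=\langle h,\sigma_0\rangle=\langle h,\sigma\rangle$. ∎

The Fréchet coderivative has the form suggested by the polyhedricity theory of Mignot [16] and Haraux [7]. We need it as a starting point, and include the short proof.

**Theorem 3.6.** *Let $\bar x=\mu-u$ be the Moreau decomposition, and put $L=\{f:\langle\mu,f^+\rangle=0,\ f^-\in V(u)\}$. Then*
$$\widehat D^*P_K(\bar x)(y)=\{z:\ y-z\in L,\ z\in L^*\}.$$

*Proof.* The cone $L^*$ consists of the $z\perp V(u)$ that are nonnegative on $C\cap\mu^\perp$. Moreover, $f\in L$ whenever
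$$\langle\kappa,f\rangle\ge0\ \text{ for }\kappa\in K\cap u^\perp,\qquad\langle\kappa,f\rangle=0\ \text{ for }0\preceq\kappa\preceq\mu.\tag{3.5}$$
To see this, restrict $\kappa_{V(u)}$ to $\{f<0\}$ and $\mu$ to $\{f>0\}$.

Put $w=y-z$. For a Moreau decomposition $x=\mu'-u'$, the numerator in Definition 2.1 equals $-\langle w,\mu'-\mu\rangle-\langle z,u'-u\rangle$.

("$\subset$") Let $t\downarrow0$. Take $(\mu',u')=(\mu+t\kappa,u)$ with $\kappa\in K\cap u^\perp$, and $(\mu-t\kappa,u)$ with $0\preceq\kappa\preceq\mu$. This gives (3.5) for $w$. Take $(\mu,u+tf)$ with $f\in C\cap\mu^\perp$, and $(\mu,u-tf)$ with $f\in[0,u]$. This gives $z\in L^*$.

("$\supset$") Let $x_k=\mu_k-u_k\to\bar x$ and $t_k=\|x_k-\bar x\|>0$. Along a subsequence, $(\mu_k-\mu)/t_k\rightharpoonup\dot\mu$ and $(u_k-u)/t_k\rightharpoonup\dot u$. We have
$$0\le\langle\mu_k,u\rangle+\langle\mu,u_k\rangle=-\langle\mu_k-\mu,u_k-u\rangle\le t_k^2 .$$
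It follows that $\dot\mu\in L^*$ and that $\dot u$ satisfies (3.5). Hence $\langle w,\dot\mu\rangle+\langle z,\dot u\rangle\ge0$. ∎

To pass to the limit, we measure the failure of the sign conditions. For $z\in H$, $g\in C$ and $\beta\in\{+,-\}$, put
$$m_\beta(z,g):=\sup\{\beta\langle z,f\rangle:\ f\in[0,g]\}\in[0,\infty].$$
This quantity is sublinear in $z$. By Lemma 2.6 it is additive, positively homogeneous and monotone in $g$. It satisfies
$$m_+(z,g)=m_-(z,g)+\langle z,g\rangle.\tag{3.6}$$
It is jointly norm lower semicontinuous, because $g_k\to g$ implies $f\wedge g_k\to f$ for $f\in[0,g]$. In particular, if $m_\beta(z,g)=0$, then $m_\beta(z,\cdot)$ vanishes on $V(g)\cap C$.

The function $f\mapsto m_\beta(z,f^+)$ is sublinear and lower semicontinuous, so it is the supremum of its continuous linear minorants. These lie in $K$. Consequently,
$$m_\beta(z,g)>0\ \Longrightarrow\ \exists\,\tau\in K:\ \ \langle\tau,g\rangle>0\ \text{ and }\ \langle\tau,\cdot\rangle\le m_\beta(z,\cdot)\text{ on }C.\tag{3.7}$$

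**Definition 3.7.** Let $\mathcal S=\{(+,-),(-,-),(-,+)\}$ and
$$\Psi(w,z):=\sum_{(\alpha,\beta)\in\mathcal S}m_\beta(z,w^\alpha).$$
A generator $b$ is *defective* for $(w,z)$ if, for some $(\alpha,\beta)\in\mathcal S$, we have $\alpha\langle w,b\rangle>0$ and $m_\beta(z,g)>0$ for all $g\in C$ with $\langle b,g\rangle>0$. The set of defective generators is $\Delta(w,z)$.

**Remark 3.8.** The equality $\Psi(w,z)=0$ says that the functional $z$ is nonnegative where $w>0$ and vanishes where $w<0$. This is a lattice form of M-stationarity; compare [21]. A defective generator is one near which this condition fails.

**Lemma 3.9.** *Let $\bar x=\mu-u$ be the Moreau decomposition, and consider the conditions*
$$\langle\mu,|w|\rangle=0,\qquad z\perp V(u),\qquad\Psi(w,z)=0.\tag{3.8}$$
*They hold whenever $z\in\widehat D^*P_K(\bar x)(w+z)$. Conversely, they imply $z\in\widehat D^*P_K(x)(w+z)$ for some points $x$ arbitrarily close to $\bar x$.*

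*Proof.* The first assertion follows from Theorem 3.6. For the second, put $V=V(|w|+u)$, $\mu_t=\mu+t\kappa_V$ and $u_t=u+tw^-$, where $t>0$. Then $\langle\mu_t,u_t\rangle=\langle\mu_t,w^+\rangle=0$, $w^-\in V(u_t)$ and $m_\pm(z,u_t)=0$. Also $C\cap\mu_t^\perp\subset V$ and $m_-(z,|w|+u)=0$. Apply Theorem 3.6 at $x=\mu_t-u_t$. ∎

We can now state the main result, with the convention $\cot0=\infty$.

**Theorem 3.10.** *Let $K\subset H$ be an isotone projection cone, let $\bar x=\mu-u$ be the Moreau decomposition, and let $y,z\in H$ and $w=y-z$. Consider the conditions*

- **(M1)** $\ \langle\mu,|w|\rangle=0$ *and* $z\perp V(u)$;
- **(M2)** $\ \displaystyle\sum_{b\in\Delta(w,z)}\langle w,b\rangle^2\cot^2\theta(b)<\infty$;
- **(M3)** $\ \sup\{\langle z,f\rangle:\ |f|\le|w|\}<\infty$.

*Then the following assertions hold.*

*(i) Conditions (M1)–(M3) imply $z\in D^*P_K(\bar x)(y)$.*

*(ii) If $z\in D^*P_K(\bar x)(y)$, then (M1) and (M2) hold.*

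*(iii) If $K$ is generating or has compact order intervals, then*
$$D^*P_K(\bar x)(y)=\{z\in H:\ (y-z,z)\text{ satisfies (M1)–(M3)}\}.$$

By (3.6), condition (M3) is equivalent to $m_-(z,|w|)<\infty$, and also to $\Psi(w,z)<\infty$.

Two lemmas prepare the proof of (i). The first confines the failure of the sign conditions to finitely many small sets, and the second removes it. For $\varepsilon>0$ and $p_1,\dots,p_n\in K$, put
$$u_\varepsilon=(u-\varepsilon e)^+,\qquad a=\bigwedge_{i=1}^n(e-p_i)^+,$$
so that $\{a=0\}=\bigcup_i\{p_i\ge1\}$. Define the norm closed set
$$Z=\{(w',z'):\ \langle\mu,|w'|\rangle=0,\ z'\perp V(u_\varepsilon),\ m_\beta(z',(w')^\alpha\wedge a)=0\ \ \forall(\alpha,\beta)\in\mathcal S\}.$$

**Lemma 3.11.** *Assume (M1)–(M3). There is a constant $c$, depending only on $K$, $w$ and $z$, with the following property. For all $\varepsilon,\eta\in(0,1]$ and every finite-rank orthogonal projection $Q$, there are $p_1,\dots,p_n\in K\cap\eta\mathbb B$ and $(w_0,z_0)\in Z$ such that*
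$$\|w_0\|+\|z_0\|+\Psi(w_0,z_0)\le c,\qquad\|Q(w_0-w)\|+\|Q(z_0-z)\|\le2\varepsilon .$$

*Proof.* Put $N=1+\Psi(w,z)$, and let $\Gamma$ be the sum in (M2). Let $\Sigma$ be the set of $\xi\in X$ such that, for some $(\alpha,\beta)\in\mathcal S$, we have $\alpha w(\xi)>0$ and $m_\beta(z,g)>0$ for all $g\in C$ with $g(\xi)>0$. Thus $b$ is defective exactly when $\xi_b\in\Sigma$. Since $m_\pm(z,u)=0$, the function $u$ vanishes on $\Sigma$.

**Step 1: localization.** If $r\in C$ vanishes on $\Sigma$, then
$$m_\beta(z,r\wedge nw^\alpha)=0\qquad\text{for all }n\in\mathbb N,\ (\alpha,\beta)\in\mathcal S.\tag{3.9}$$
Indeed, put $g=r\wedge nw^\alpha$. Each point $\xi$ of the compact set $\{g\ge1/j\}$ lies in $\{\alpha w>0\}\setminus\Sigma$. So there is $g_\xi\in C$ with $g_\xi(\xi)>0$ and $m_\beta(z,g_\xi)=0$. Every bounded element of $[0,(g-e/j)^+]$ is dominated by a finite sum of multiples of these $g_\xi$. Now use (3.4) and lower semicontinuity, and let $j\to\infty$.

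**Step 2: separation.** Consider the closed convex cone
$$T=\{f:\ f^+\in V(w^-+u),\ f^-\in V(|w|+u)\}.$$
Every $\lambda\in-T^*$ satisfies $\Psi(w,\lambda)=0$ and $\lambda\perp V(u)$. Let $\mathcal A$ consist of the $\sigma\in K$ that are carried by $\{u\le\varepsilon\}$ and are either $\eta$-thin or multiples of a defective generator $b$ with $\xi_b\in R$. We claim that $z$ lies in the closure of the convex set
$$G=\Big\{\lambda+\sum_{i=1}^n\pm\sigma_i:\ n\in\mathbb N,\ \lambda\in-T^*,\ \sigma_i\in\mathcal A,\ \sum_i\langle\sigma_i,|w|\rangle\le N\Big\}.$$

Let $f\in H$ satisfy $\sup_G\langle\cdot,f\rangle=sN<\infty$. By the separation theorem, it suffices to show that $\langle z,f\rangle\le sN$. We have $s\ge0$, $f\in T$, and
$$\langle\sigma,\pm f-s|w|\rangle\le0\qquad\text{for all }\sigma\in\mathcal A.\tag{3.10}$$
Hence $r=(|f|-s|w|)^+$ vanishes on $\Sigma\cap R$. It also vanishes on $\Sigma\setminus R$. Otherwise one of the open sets $\{\pm f-s|w|>0\}\cap\{u<\varepsilon\}$ would carry a nonzero $\eta$-thin element by Lemma 3.5(i), contradicting (3.10).

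If $0\le g\le f^+$ and $g\le n(w^-+u)$, then $g\le sw^-+r\wedge nw^-+nu$. By (3.9) and (3.4), we obtain $m_+(z,f^+)\le s\,m_+(z,w^-)$.

If $0\le g\le f^-$ and $g\le n(|w|+u)$, then $g\le s|w|+r\wedge nw^++r\wedge nw^-+nu$. In the same way, $m_-(z,f^-)\le s\,m_-(z,|w|)$.

Adding the two estimates gives $\langle z,f\rangle\le s\Psi(w,z)\le sN$, which proves the claim.

**Step 3: removal of the generators.** By Step 2, there is
$$z'=\lambda+\sum_{i=1}^n\pm\sigma_i+\sum_{b\in F}c_b\,b\qquad\text{with }\|z'-z\|\le\varepsilon .$$
Here $\lambda\in-T^*$, and $\sigma_i\in K$ is carried by $\{u\le\varepsilon\}\cap\{p_i\ge1\}$ with $p_i\in K\cap\eta\mathbb B$. The set $F\subset\Delta(w,z)$ is finite, and $\xi_b\in R$ for $b\in F$. With $a_b=|\langle w,b\rangle|>0$, we have
$$\sum_i\langle\sigma_i,|w|\rangle+\sum_b|c_b|a_b\le N .$$
By (M2) and Lemma 3.4, $\omega_b:=\tan\theta(b)\in(0,\infty)$ for $b\in F$. Put $n_b=\lfloor|c_b|\omega_b^2/a_b\rfloor+1$.

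For $b\in F$ and $1\le j\le n_b$, choose points $\xi_{b,j}^l\to\xi_b$ as $l\to\infty$, such that $d^l_{b,j}:=d_b(\xi^l_{b,j})$ satisfies $\|d^l_{b,j}\|\to\omega_b$. These finitely many sequences are weakly null. For each $l$ we select their terms one after another, and so arrange that they are pairwise asymptotically orthogonal. Define
$$v^l=\sum_{b,j}\frac{2a_b}{\omega_b^2}\,d^l_{b,j}\in C,\qquad w^l=(w^+-v^l)^+-(w^--v^l)^+,$$
$$z^l=\lambda+\sum_i\pm\sigma_i+\sum_{b,j}\frac{c_b}{n_b}\,(b+d^l_{b,j}).$$
Then $v^l\rightharpoonup0$ and $z^l\rightharpoonup z'$. By the choice of $n_b$,
$$\lim_l\|v^l\|^2=4\sum_b\frac{n_ba_b^2}{\omega_b^2}\le4(N+\Gamma),\qquad\lim_l\|z^l-z'\|^2=\sum_b\frac{c_b^2\omega_b^2}{n_b}\le N .$$
Moreover, $(w^l)^\pm\le w^\pm$ and $\|w^l\|\le2\|w\|+2\|v^l\|$. Since $|w^l-w|\le2v^l$, (3.3) gives $w^l\rightharpoonup w$.

The vector $b+d^l_{b,j}$ is a positive multiple of the evaluation at $\xi^l_{b,j}$, and
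$$\langle b+d^l_{b,j},\,v^l-|w|\rangle\to2a_b-a_b>0 .$$
So for large $l$, both $w^l$ and $u_\varepsilon$ vanish at all the points $\xi^l_{b,j}$. For such $l$ we have $z^l\perp V(u_\varepsilon)$, and
$$m_\beta(z^l,g)\le\sum_i\langle\sigma_i,g\rangle\qquad\text{for }0\le g\le(w^l)^\alpha,\ (\alpha,\beta)\in\mathcal S.$$
Thus $(w^l,z^l)\in Z$ and $\Psi(w^l,z^l)\le2N$. Take $(w_0,z_0)=(w^l,z^l)$ with $l$ large. ∎

For $k\ge1$ and a finite-rank orthogonal projection $Q$, put $\|f\|_*^2=\|f\|^2+k\|Qf\|^2$. There is $\eta\in(0,1]$ such that
$$g\in C,\quad\langle e,g\rangle\le\sqrt\eta\,\|g\|\quad\Longrightarrow\quad\|g\|_*^2\le2\|g\|^2.\tag{3.11}$$
Indeed, unit vectors $g_j\in C$ with $\langle e,g_j\rangle\to0$ have $0$ as their only weak cluster point, so $Qg_j\to0$.

The next proof excludes every remaining defect by a concavity argument, in the spirit of the Baire category method for differential inclusions (see [13]).

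**Lemma 3.12.** *Let $\eta$ satisfy (3.11), let $p_1,\dots,p_n\in K\cap\eta\mathbb B$, and let $(w_0,z_0)\in Z$ with $\Psi(w_0,z_0)\le c$. Then there is $(\hat w,\hat z)\in Z$ with*
$$\Psi(\hat w,\hat z)=0,\qquad\|\hat w-w_0\|_*^2+\|\hat z-z_0\|_*^2\le10c+1 .$$

*Proof.* Write $\rho(w',z')^2=\|w'-w_0\|_*^2+\|z'-z_0\|_*^2$. Define $J=\rho^2+5\Psi$ on $Z$, and $J=+\infty$ elsewhere. Apply Lemma 2.5 on the ball $\{\rho^2\le10c+2\}$, with $\ell$ of dual norm at most $1$. At the minimizer $(\hat w,\hat z)$, comparison with $(w_0,z_0)$ gives $\rho^2\le5c+\rho$, so $\rho^2\le10c+1$. Thus $(\hat w,\hat z)$ is a local minimizer of $J+\ell$, and $\Psi(\hat w,\hat z)<\infty$.

Suppose that $m_\beta(\hat z,\hat w^\alpha)>0$ for some $(\alpha,\beta)\in\mathcal S$.

**A direction for $\hat z$.** Take $\tau$ from (3.7), with $g=\hat w^\alpha$. Since $\langle\tau,\hat w^\alpha\wedge a\rangle=0$, the restriction $\sigma_0$ of $\tau$ to $\{\alpha\hat w>0\}\cap\{p_i\ge1\}$ is nonzero for some $i$. It is $\eta$-thin, it is orthogonal to $\hat w^{-\alpha}$ and $u_\varepsilon$, and $\langle\sigma_0,\cdot\rangle\le m_\beta(\hat z,\cdot)$ on $C$.

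Put $V=V(|\hat w|+u_\varepsilon)$ and $\sigma=P_V\sigma_0\in C$. Then $\sigma\neq0$, because $\langle\sigma,\hat w^\alpha\rangle=\langle\sigma_0,\hat w^\alpha\rangle>0$. By Lemma 3.5(ii) and (3.11), $\|\sigma\|_*^2\le2\|\sigma\|^2$.

**A direction for $\hat w$.** By (3.4), there are an integer $n'\ge1$ and $v\in[0,n'(|\hat w|+u_\varepsilon)]$, with $v$ so close to $\sigma$ that
$$\|v\|_*^2+\|\sigma\|_*^2-5\langle\sigma,v\rangle<0.\tag{3.12}$$
Decompose $v=v_++v_-+v_0$ with $v_\pm\in[0,n'\hat w^\pm]$ and $v_0\in[0,n'u_\varepsilon]$.

**The variation.** For $|t|\le1/n'$ put
$$w_t=\hat w-\alpha tv,\qquad z_t=\hat z+\beta t\sigma,\qquad g_\pm(t)=\hat w^\pm\mp\alpha tv_\pm\in[0,2\hat w^\pm].$$
Since $w_t=g_+(t)-g_-(t)-\alpha tv_0$, we have $w_t^\pm\le g_\pm(t)+u_\varepsilon$.

Let $g\in C$ be dominated by a multiple of $|\hat w|+u_\varepsilon$, so that $m_\pm(\hat z,g)<\infty$. The functional $m_\beta(\hat z,\cdot)+t\langle\sigma_0,\cdot\rangle$ is additive and nonnegative on $[0,g]$, and it dominates $\beta\langle z_t,\cdot\rangle$ there. Together with (3.6), this gives
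$$m_\beta(z_t,g)\le m_\beta(\hat z,g)+t\langle\sigma_0,g\rangle,\qquad m_{-\beta}(z_t,g)\le m_{-\beta}(\hat z,g).\tag{3.13}$$
In particular, $m_\pm(z_t,g)\le2m_\pm(\hat z,g)$, and so $z_t\perp V(u_\varepsilon)$. Since also $w_t^\pm\wedge a\le2(\hat w^\pm\wedge a)+u_\varepsilon$ and $|w_t|\le2|\hat w|+u_\varepsilon$, we get $(w_t,z_t)\in Z$.

Using (3.13) and $\langle\sigma_0,g_{-\alpha}(t)\rangle=0$, we obtain
$$\Psi(w_t,z_t)\le\sum_{(\alpha',\beta')\in\mathcal S}m_{\beta'}(\hat z,g_{\alpha'}(t))+t\langle\sigma_0,g_\alpha(t)\rangle .$$
The sum is affine in $t$ and equals $\Psi(\hat w,\hat z)$ at $t=0$. The last term equals $t\langle\sigma_0,\hat w^\alpha\rangle-t^2\langle\sigma,v\rangle$. Hence, for some $c'\in\mathbb R$,
$$(J+\ell)(w_t,z_t)\le(J+\ell)(\hat w,\hat z)+c't+t^2\big(\|v\|_*^2+\|\sigma\|_*^2-5\langle\sigma,v\rangle\big).$$
Both signs of $t$ are allowed, so (3.12) contradicts local minimality. ∎

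*Proof of Theorem 3.10.* **(i)** Let $Q_k$ be the projection onto the span of the first $k$ vectors of an orthonormal basis (with $Q_k=I$ if $k>\dim H$). For each $k$, choose $\eta$ by (3.11), and apply Lemmas 3.11 and 3.12 with $Q=Q_k$ and $\varepsilon=1/k$. We obtain a bounded sequence $(w_k,z_k)$ that satisfies (3.8) with $u_{1/k}$ in place of $u$, and
$$\|Q_k(w_k-w)\|+\|Q_k(z_k-z)\|\le\frac2k+2\sqrt{\frac{10c+1}{k}} .$$
Thus $w_k\rightharpoonup w$ and $z_k\rightharpoonup z$. The points $\mu-u_{1/k}$ are in Moreau form and tend to $\bar x$. Lemma 3.9 therefore provides $x_k\to\bar x$ with $z_k\in\widehat D^*P_K(x_k)(w_k+z_k)$.

**(ii)** Take $x_k=\mu_k-u_k$, $y_k$ and $z_k$ as in Definition 2.1, and put $w_k=y_k-z_k$. By Lemma 3.9, $(w_k,z_k)$ satisfies (3.8) at $x_k$.

The function $\langle\mu,|\cdot|\rangle$ is convex and continuous, so
$$\langle\mu,|w|\rangle\le\liminf_k\langle\mu-\mu_k,|w_k|\rangle=0 .$$
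For $f\in[0,u]$ we have $\langle z,f\rangle=\lim_k\langle z_k,f\wedge u_k\rangle=0$. This proves (M1).

Generators of aperture $\pi/2$ contribute nothing to (M2). Let $b_1,\dots,b_n$ be distinct defective generators with $\xi_{b_i}\in R$, and let $(\alpha_i,\beta_i)$ be the corresponding signs. We claim that every compact neighborhood $U$ of $\xi_{b_i}$ contains, for all large $k$, a point where $\alpha_iw_k\le0$.

Otherwise $\alpha_iw_k>0$ on $U$ along a subsequence. Take a bounded $g\in C$ that vanishes off $U$ and has $g(\xi_{b_i})>0$. Along the subsequence, $g$ is dominated by a multiple of $w_k^{\alpha_i}$, so $m_{\beta_i}(z_k,g)=0$. Passing to the weak limit gives $m_{\beta_i}(z,g)=0$, which contradicts defectiveness.

Hence there are $\xi_{i,k}\to\xi_{b_i}$ such that $d_{i,k}=d_{b_i}(\xi_{i,k})$ satisfies $\alpha_i\langle w_k,b_i+d_{i,k}\rangle\le0$ for large $k$. Pair $w_k$ with $-\sum_it_i\alpha_id_{i,k}$, where $t_i\ge0$. Lemma 3.4 yields
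$$\sum_it_i|\langle w,b_i\rangle|\le\sup_k\|w_k\|\,\Big(\sum_it_i^2\tan^2\theta(b_i)\Big)^{1/2}.$$
So every $\theta(b_i)$ is positive, and $\sum_i\langle w,b_i\rangle^2\cot^2\theta(b_i)\le\sup_k\|w_k\|^2$. This proves (M2).

**(iii)** It remains to prove (M3) for $z\in D^*P_K(\bar x)(y)$. If $K$ is generating, write $z=\kappa_1-\kappa_2$ with $\kappa_i\in K$. The supremum in (M3) is then at most $\langle\kappa_1+\kappa_2,|w|\rangle$.

Now let $K$ have compact order intervals, and keep the sequences from (ii). For $\kappa\in K$,
$$\langle\kappa,f^+\rangle=\max\{\langle\sigma,f\rangle:\ 0\preceq\sigma\preceq\kappa\}.$$
Weakly null sequences tend to zero uniformly on compact sets, so $|w_k-w|\rightharpoonup0$. By (3.3), $h_k:=|w_k|-|w|\rightharpoonup0$.

Fix $f\in[0,|w|]$ and put $f_k=(f+h_k)^+\in[0,|w_k|]$. Then $\langle z_k,f_k\rangle\ge0$ and $f_k\rightharpoonup f$. Since $\|f_k\|\le\|f+h_k\|$,
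$$\|f_k-f\|^2=\|f_k\|^2-\|f\|^2+o(1)\le\|h_k\|^2+o(1).$$
Therefore $\langle z,f\rangle=\lim_k\langle z_k,f\rangle\ge-\sup_k\|z_k\|\,\sup_k\|h_k\|$. This bound does not depend on $f$, so $m_-(z,|w|)<\infty$. ∎

**Remark 3.13.** Let $H=\mathbb R^n$, with generators $b_i$ and polar generators $u_j$ satisfying $\langle b_i,u_j\rangle=-\delta_{ij}$. The choice $h=-u_i+\sum_{j\ne i}u_j$ shows that $\theta(b_i)=0$. So (M2) says that no generator is defective. Explicitly, for every $i$,
$$\langle w,b_i\rangle=0,\quad\text{or}\quad\langle z,u_i\rangle=0,\quad\text{or}\quad\big(\langle w,b_i\rangle\ge0\text{ and }\langle z,u_i\rangle\le0\big).$$
Together with (M1), this is the formula of [9, Theorem 3.9]. For the positive cone of a nonatomic $L^2$ space there are no generators, and only (M1) remains, in agreement with [15].

The next example shows that every intermediate aperture occurs, and that (M2) is in general a true summability condition.

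**Example 3.14.** For $\omega>0$ let
$$K_\omega=\Big\{x=(x_0,x_1,\dots)\in\ell^2:\ x_j\ge0\ (j\ge1),\ \sum_{j\ge1}x_j\le\omega x_0\Big\}.$$
This is the closed cone generated by $\epsilon_0$ and the vectors $\epsilon_0+\omega\epsilon_j$, where $(\epsilon_j)$ is the standard basis. In the coordinates $F_0=f_0$ and $F_j=f_0+\omega f_j$, the dual cone is $\{F\ge0\}$, and
$$\|f\|^2=F_0^2+\omega^{-2}\sum_{j\ge1}(F_j-F_0)^2 .$$
So $K_\omega$ is an isotone projection cone by Theorem 3.1.

All nonzero elements of $K_\omega$ make an angle of at most $\arctan\omega$ with $\epsilon_0$. If $\langle\epsilon_0,h\rangle>0$, then $\langle\epsilon_0+\omega\epsilon_j,h^-\rangle=0$ for all large $j$. Thus $\tan\theta(\epsilon_0)=\omega$.

Let $K$ be the orthogonal sum of cones $K_{\omega_n}$. For positive square-summable sequences $(a_n)$ and $(c_n)$, put $w=(-a_n\epsilon_0)_n$ and $z=(c_n\epsilon_0)_n\in K$. The defective generators are the copies of $\epsilon_0$, and (M1) and (M3) hold at $\bar x=0$. Consequently,
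$$z\in D^*P_K(0)(w+z)\iff\sum_na_n^2/\omega_n^2<\infty .$$

**Remark 3.15.** The hypothesis in Theorem 3.10(iii) cannot be dropped. Let $K_0\subset H_0$ be an isotone projection cone, and let $K=L^2(0,1;K_0)\subset H=L^2(0,1;H_0)$. Choose indicator functions $\chi_k\rightharpoonup1/2$. For any $(w,z)$, the pairs $(2\chi_kw,\,2(1-\chi_k)z)$ satisfy $\Psi=0$ and converge weakly to $(w,z)$. By Lemma 3.9, $D^*P_K(0)(y)=H$ for all $y$. However, (M3) fails for some constant pairs when $H_0=H^1(\mathbb R)$ is ordered as in Example 4.3, because $H^{-1}(\mathbb R)$ contains distributions that are not locally measures.

## 4 Applications to Complementarity Problems and to Function Spaces

We first determine when the finite-dimensional formula remains valid. A *face* of $K$ is a convex subcone $F$ such that $0\preceq\kappa\preceq\tau\in F$ implies $\kappa\in F$.

**Theorem 4.1.** *For an isotone projection cone $K$, the following are equivalent.*

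*(i) For all $\bar x$ and $y$, the set $D^*P_K(\bar x)(y)$ consists of the $z$ such that $(y-z,z)$ satisfies (3.8).*

*(ii) $D^*P_K(0)(0)=\{0\}$.*

*(iii) Every generator has aperture $0$, and every nonzero closed face of $K$ contains a generator.*

*Proof.* (i)⇒(ii). The equality $\Psi(w,z)=0$ implies $\langle z,w\rangle\ge0$. For $w=-z$ this forces $z=0$.

(ii)⇒(iii). For $\tau\in K$, the pair $(-\tau,\tau)$ satisfies (M1) at $0$ and (M3). Its defective generators $b$ have $\xi_b\in\operatorname{supp}\tau$.

Any such $b$ belongs to every closed face $F$ containing $\tau$. Otherwise some $f$ with $f(\xi_b)>0$ is nonpositive on $F$, and hence on all restrictions of $\tau$. This gives $\tau(\{f>0\})=0$, which contradicts $\xi_b\in\operatorname{supp}\tau$.

So (M2) holds if $\tau$ is a generator of positive aperture, or a nonzero element of a closed face without generators. In either case, Theorem 3.10(i) gives $0\ne\tau\in D^*P_K(0)(0)$.

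(iii)⇒(i). One inclusion follows from Lemma 3.9. Conversely, let $z\in D^*P_K(\bar x)(y)$ and $w=y-z$. By Theorem 3.10(ii), (M1) holds and there is no defective generator.

Suppose that $m_\beta(z,w^\alpha)>0$ for some $(\alpha,\beta)\in\mathcal S$. By (3.7) and restriction, there is a nonzero $\tau\in K$ with $\langle\tau,\cdot\rangle\le m_\beta(z,\cdot)$ that is carried by $\{\alpha w\ge t\}$ for some $t>0$. The elements of $K$ carried by $\operatorname{supp}\tau$ form a closed face: they are the ones orthogonal to all $g\in C$ vanishing on $\operatorname{supp}\tau$. This face contains a generator, and that generator is defective, a contradiction. ∎

Next, let $Y$ be a Hilbert space and let $F:Y\times H\to H$ be continuously differentiable. Consider the solution mapping
$$S(p)=\{x\in K:\ F(p,x)\in K^*,\ \langle x,F(p,x)\rangle=0\}.$$

**Corollary 4.2.** *Let $K$ be generating or have compact order intervals. Let $\bar x\in S(\bar p)$, and assume that $F'_p=F'_p(\bar p,\bar x)$ is surjective. With $F_x'=F'_x(\bar p,\bar x)$, $\mu=\bar x$ and $u=F(\bar p,\bar x)$, we have*
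$$D^*S(\bar p,\bar x)(x^*)=\{-(F'_p)^*z:\ (x^*-(F'_x)^*z,\ z)\text{ satisfies (M1)–(M3)}\}.$$

*Proof.* The graph of $S$ is the preimage of the graph of $P_K$ under $\Phi(p,x)=(x-F(p,x),x)$, whose derivative at $(\bar p,\bar x)$ is surjective. By [18, Theorem 1.17], the limiting normal cone to such a preimage is the image, under $\nabla\Phi(\bar p,\bar x)^*$, of the limiting normal cone to the graph of $P_K$. Apply Theorem 3.10(iii) with $y=x^*+z-(F'_x)^*z$. ∎

**Example 4.3** (Sobolev spaces). Let $H=H^s(\mathbb R^d)$, $0<s\le1$. As squared norm take $\|f\|_{L^2}^2$ plus the squared Gagliardo seminorm, or plus the Dirichlet integral if $s=1$. Let $C$ be the cone of nonnegative functions. By Theorem 3.1, $K=C^*$ is an isotone projection cone. The Riesz isomorphism identifies it with the nonnegative measures in $H^{-s}(\mathbb R^d)$.

By Rellich's theorem, $f_k\rightharpoonup0$ implies $|f_k|\rightharpoonup0$. If $\kappa_k\rightharpoonup\kappa'$ in $K\cap(\kappa-K)$, then
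$$\|\kappa_k-\kappa'\|^2\le2\langle\kappa,|\kappa_k-\kappa'|\rangle\to0 .$$
So $K$ has compact order intervals. Its generators are the normalized Dirac measures that belong to $H^{-s}$.

- If $2s\le d$, there are no generators. The coderivative is described exactly by (M1) and (M3).
- If $2s>d$, the Dirac measures depend norm continuously on the point. All apertures therefore vanish. A closed face containing $\tau\ne0$ contains the Dirac measures at the points of its support, as limits of normalized restrictions. By Theorem 4.1, the coderivative is described exactly by (3.8).

**Example 4.4** (monotone functions). Let $K\subset L^2(0,1)$ be the cone of nonnegative nonincreasing functions. Then $C=\{f:\int_0^tf\ge0\ \ \forall t\}$. Passing to primitives shows that $(H,\le)$ is a vector lattice with $\langle f^+,f^-\rangle=0$. The generators $t^{-1/2}\mathbf 1_{(0,t)}$ depend continuously on $t\in(0,1]$, so Theorem 4.1(iii) holds as in the previous example.

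Extend all functions by zero to $(0,\infty)$, and put
$$U(t)=\int_0^t(P_K\bar x-\bar x),\qquad W(t)=\int_0^t(y-z).$$
Then $z\in D^*P_K(\bar x)(y)$ if and only if the following conditions hold, with derivatives taken in the sense of distributions on $(0,\infty)$:
$$W=0\text{ on }\operatorname{supp}(P_K\bar x)',\qquad z'=0\text{ on }\{U>0\}\cup\{W<0\},\qquad z'\le0\text{ on }\{W>0\}.$$

## 5 Conclusions

We have determined the Mordukhovich coderivative of the projection onto every isotone projection cone in a separable Hilbert space that is generating or has compact order intervals. The apertures of the extreme rays measure how much of the finite-dimensional sign pattern survives weak limits. Aperture $0$ enforces the pattern, aperture $\pi/2$ imposes no restriction, and intermediate apertures lead to the series (M2).

For cones in neither class, Theorem 3.10 decides membership for all pairs that satisfy (M3), and for all pairs that violate (M1) or (M2). Remark 3.15 shows that some of the remaining pairs can belong to the coderivative. We leave their characterization open.

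## References

[1] C. D. Aliprantis, O. Burkinshaw, *Positive Operators*, Springer, 2006.

[2] A. Ancona, Continuité des contractions dans les espaces de Dirichlet, in *Séminaire de Théorie du Potentiel de Paris, No. 2*, Lecture Notes in Math. 563, Springer, 1976.

[3] L. M. Bregman, The method of successive projection for finding a common point of convex sets, *Soviet Math. Dokl.* 6 (1965).

[4] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[5] G. Dal Maso, U. Mosco, Wiener's criterion and Γ-convergence, *Appl. Math. Optim.* 15 (1987).

[6] A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* 6 (1996).

[7] A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, *J. Math. Soc. Japan* 29 (1977).

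[8] F. Harder, G. Wachsmuth, The limiting normal cone of a complementarity set in Sobolev spaces, *Optimization* 67 (2018).

[9] L. V. Hien, Variational analysis of metric projections onto isotone projection cones via coderivatives, arXiv:2606.08386 (2026).

[10] L. V. Hien, N. V. Quan, On the coderivative of the projection operator onto the positive cone in Hilbert spaces, arXiv:2407.08007 (2024).

[11] G. Isac, A. B. Németh, Every generating isotone projection cone is latticial and correct, *J. Math. Anal. Appl.* 147 (1990).

[12] J. Jarušek, J. V. Outrata, On sharp necessary optimality conditions in control of contact problems with strings, *Nonlinear Anal.* 67 (2007).

[13] B. Kirchheim, *Rigidity and Geometry of Microstructures*, Habilitation thesis, Universität Leipzig, 2003.

[14] W. A. J. Luxemburg, A. C. Zaanen, *Riesz Spaces I*, North-Holland, 1971.

[15] P. Mehlitz, G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, *Set-Valued Var. Anal.* 26 (2018).

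[16] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976).

[17] G. Mokobodzki, Structure des cônes de potentiels, *Séminaire Bourbaki* 1969/70, exposé 377.

[18] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, 2006.

[19] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* 93 (1965).

[20] A.-T. Rauls, G. Wachsmuth, Generalized derivatives for the solution operator of the obstacle problem, *Set-Valued Var. Anal.* 28 (2020); arXiv:1806.05052.

[21] G. Wachsmuth, Towards M-stationarity for optimal control of the obstacle problem with control constraints, *SIAM J. Control Optim.* 54 (2016).

[22] K. Yosida, On the representation of the vector lattice, *Proc. Imp. Acad. Tokyo* 18 (1942).
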